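# TIGHT BOUNDS FOR EXTRACTING DECOMPOSABLE RULES FROM THRESHOLD NETWORKS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Liu, Melkman and Akutsu extract a Boolean rule from a neuron with $n$ inputs in $O^*(2^n)$ time. They also compute the output probability of a threshold network from a table whose size is essentially the product $\Gamma$ of the first-layer thresholds. Their rules are decomposable, meaning that no variable occurs on both sides of a conjunction, and their table is filled without subtraction. We determine how far the two bounds can be lowered under these restrictions, for any fixed number of first-layer neurons.

Up to polynomial factors, the worst-case size of a decomposable circuit is $\min\{\Gamma,2^{n/2}\}$. So is the worst-case length of a subtraction-free program that is correct for all product distributions. For decomposable formulas the worst-case size is $\min_{d\ge0}\Gamma^d2^{n/2^{d+1}}$, up to a factor $n^{O(\log n)}$ that becomes polynomial when $\Gamma=2^{\Omega(n)}$. In particular, the known lower bound on decomposable circuits for one neuron rises from $2^{\Omega(\sqrt n)}$ to the optimal $2^{n/2}/\mathrm{poly}(n)$. These lower bounds are unconditional and use random weights. For an explicit neuron we obtain $2^{\Omega(n)}$.

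***Keywords*** neural networks · rule extraction · decomposable circuits · dynamic programming · lower bounds

## 1 Introduction

A rule extracted from a neural network is useful if it is short and if questions about the network can be answered from it. The two requirements conflict even for a single linear threshold function of $n$ variables. The following is known about the main forms that a rule can take.

- Unrestricted formulas: Polynomial size is obtained by simulating binary addition. For positive weights, size $n^{O(\log n)}$ is possible without negations (Beimel and Weinreb, 2006). For formulas in general, however, even satisfiability is NP-hard.
- Ordered decision diagrams: Size $O(2^{n/2})$ suffices (Hosaka et al., 1997; Chan and Darwiche, 2003). Size $2^{\Omega(n^{1-\varepsilon})}$ can be necessary under every variable order (Takenaga et al., 1997).
- Decomposable circuits, or DNNF (Darwiche, 2001): These generalize both decision diagrams and disjunctive normal form. They allow one to test in linear time whether a partial input can lead to output 1. Some threshold functions require size $2^{\Omega(\sqrt n)}$ (de Colnet, 2020), which is the best published bound that we know of.

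Our starting point is the pair of algorithms of Liu et al. (2020). The first, ExtractBF, branches on variables until it reaches a nested canalyzing function or a majority function. It takes $O^*(2^n)$ time, where $O^*$ hides polynomial factors, and its output is a decomposable formula. The second computes the probability that a network outputs 1 on independent inputs. It fills a table with about $n\Gamma$ entries, where $\Gamma$ is the product of the thresholds of the $k$ first-layer neurons.

Two questions arise. First, can a better choice of branching variables, or any other method that keeps the rule decomposable, give shorter rules? Second, must a dynamic program pay for the product of all the thresholds?

Table 1 gives the answers. No choice of branching variables improves on $2^n$ by more than a polynomial factor. Splitting the variables into halves gives $O^*(2^{n/2})$, and this is optimal for decomposable rules. For fixed $k$, subtraction-free programs must pay for $\Gamma$ until it reaches $2^{n/2}$.

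| Form of the output | Worst-case size | Tight within a factor |
|---|---|---|
| Branching rule, one neuron | $2^n$ | $n^{O(1)}$ |
| Decomposable rule (formula) | $\min_{d\ge0}\Gamma^d2^{n/2^{d+1}}$ | $n^{O(k(d^*+1))}$ |
| Decomposable circuit | $\min\{\Gamma,2^{n/2}\}$ | $n^{O(k)}$ |
| Subtraction-free program, correct for all product distributions | $\min\{\Gamma,2^{n/2}\}$ | $n^{O(k)}$ |

Table 1: Summary of the results. Here $d^*\le\log n$ is the least minimizing value of $d$.

The lower bounds follow the covering method for DNNF (Bova et al., 2016), which de Colnet (2020) applied to threshold functions. The main new ingredient is Lemma 11. It shows that random weights have well-spread subset sums on *every* set of variables simultaneously, with only a polynomial loss. This uniformity is needed because a circuit may divide the variables differently for different inputs.

A lower bound of similar form is known for general Subset Sum algorithms under the Strong Exponential Time Hypothesis (Abboud et al., 2019). Our bounds concern restricted models, but they need no hypothesis. This matters now that refutations of the Exponential Time Hypothesis have been announced (see MIT Hardness Group et al., 2026).

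## 2 Preliminaries

Logarithms are to base 2, and $n\ge2$ throughout. The constants hidden in $O(\cdot)$ do not depend on $n$, $k$ or the thresholds.

### 2.1 Neural Networks

As in Section 4.4 of Liu et al. (2020), negative weights are removed by using literals.

**Definition 1.** *Let $\Gamma_1,\dots,\Gamma_k\ge2$ be integers and let $\Gamma=\prod_j\Gamma_j$. A network with threshold bounds $\Gamma_1,\dots,\Gamma_k$ has Boolean inputs $x_1,\dots,x_n$ and $k$ first-layer neurons*

$$w_{j,1}\ell_{j,1}+\dots+w_{j,n}\ell_{j,n}\ge\theta_j,\qquad j=1,\dots,k.$$

*Here $\ell_{j,i}\in\{x_i,\bar x_i\}$, the weights and thresholds are nonnegative integers, and $\theta_j\le\Gamma_j$. Any number of further layers compute the output $z$ from the outputs of these $k$ neurons.*

For an assignment $a$ to a set $S$ of variables, let $\sigma_j(a)$ be the contribution of $S$ to the left side of neuron $j$. Put $\sigma(a)=(\sigma_1(a),\dots,\sigma_k(a))$. The restriction of an input $x$ to $S$ is written $x_S$.

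**Definition 2.** *A network is conjunctive if all its literals are positive and $z$ is the conjunction of the $k$ neurons. An input $x$ of such a network is tight if $\sigma(x)=(\theta_1,\dots,\theta_k)$. The set of tight inputs is denoted by $T$.*

For $k=1$ a conjunctive network is a single neuron.

We will use the quantities

$$\lambda=\min\{\log\Gamma,\ n/2\},\qquad R=\min_{d=0,1,2,\dots}\Gamma^d\,2^{n/2^{d+1}}.$$

Let $d^*$ be the least integer $d\ge0$ with $\lambda\ge n/2^{d+2}$. Since $\lambda\ge1$, we have $d^*\le\log n$. Moreover,

$$\log R=\min_{d\ge0}\Big(d\lambda+\frac n{2^{d+1}}\Big)=d^*\lambda+\frac n{2^{d^*+1}}\le(d^*+2)\lambda.\tag{1}$$

Indeed, raising $d$ by one changes the expression in parentheses by $\lambda-n/2^{d+2}$. If $\log\Gamma>n/2$, then this minimum and the one defining $R$ are both attained at $d=0$.

### 2.2 Decomposable Rules and Circuits

A majority function of literals on distinct variables is true when at least a prescribed number of these literals are true.

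**Definition 3.** *A circuit is a rooted acyclic graph of binary $\wedge$ and $\vee$ gates whose leaves are constants, literals, or majority functions of literals. Its size is its number of nodes. The set of variables occurring at or below a node $g$ is $\mathrm{var}(g)$.*

- *The circuit is decomposable if the children of each $\wedge$ gate have disjoint sets of variables.*
- *It is deterministic if the children of an $\vee$ gate are never both true.*
- *It is a rule if it is a tree.*
- *A branching rule is a decomposable rule in which every $\wedge$ gate has a literal as a child.*

Our lower bounds allow majority leaves at unit cost. The constructions of Section 3.2 do not use them.

**Definition 4.** *Let $P_1,\dots,P_t$ partition the variables, with empty parts allowed. A box with these parts is a set $B_1\times\dots\times B_t$, where $B_i\subseteq\{0,1\}^{P_i}$. It is valid for a network if $z=1$ on all its points.*

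**Lemma 5.** *If $x$ and $y$ are tight inputs in a valid box of a conjunctive network, then $\sigma(x_P)=\sigma(y_P)$ for every part $P$.*

*Proof.* Suppose, say, that $\sigma_j(x_P)<\sigma_j(y_P)$. The input that agrees with $x$ on $P$ and with $y$ elsewhere lies in the box. Its $j$th sum is less than $\theta_j$, which contradicts validity. □

## 3 Extraction of Decomposable Rules

### 3.1 Extraction by Branching

ExtractBF returns a constant, a nested canalyzing function, a majority function, or $(x_i\wedge g_1)\vee g_0$, where $g_0$ and $g_1$ are obtained recursively on the other variables. A nested canalyzing function is built by repeatedly joining a literal on a new variable with $\wedge$ or $\vee$. The output is therefore a branching rule, however the variables $x_i$ are chosen.

**Proposition 6.** *For some $\theta\le n^2$, every branching rule for*

$$nx_1+(n-1)x_2+\dots+x_n\ge\theta$$

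*has at least $2^n/n^2$ leaves.*

*Proof.* The sum takes at most $n(n+1)/2+1\le n^2$ values. Let $\theta$ be a most frequent one, so that $|T|\ge2^n/n^2$.

Mark one literal child of each $\wedge$ gate. Every accepted input has a path of true nodes from the root to a leaf $\rho$ that avoids the marked children. Let $E_\rho$ consist of the inputs that satisfy $\rho$ and the marked literals attached to this path. All inputs in $E_\rho$ are accepted, so a tight input in $E_\rho$ has minimum weight there.

The input of minimum weight in a nonempty $E_\rho$ is unique. The marked literals fix their variables. Every other variable that does not occur positively in $\rho$ must be 0. This determines how many positive literals of $\rho$ are still needed, and the lightest ones must be taken, the weights being distinct. Hence each leaf accounts for at most one tight input. □

### 3.2 Extraction by Halving

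We first combine the two-list method of Horowitz and Sahni (1974) with the usual dyadic decomposition of comparisons (Bentley, 1980). Impagliazzo et al. (2014) use a related combination for integer programming.

**Lemma 7.** *Any Boolean function of $\kappa$ linear inequalities in $m$ Boolean variables has a deterministic decomposable rule of size $O((m+2)^{\kappa+1}2^{m/2})$.*

*Proof.* Divide the variables as evenly as possible, and write an input as $(a,b)$. Inequality $j$ has the form $\alpha_j(a)\ge\beta_j(b)$. The two sides together take at most $2^{m+1}$ values. Replace these values by their ranks, written with $m+1$ bits.

Label $(a,b)$ by the longest common prefix of the two ranks, together with the next bit of the rank of $\alpha_j(a)$ if the ranks differ. The label determines whether the inequality holds. The pairs with a given label form a product set, and each $a$ or $b$ is compatible with at most $m+2$ labels.

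A tuple $\tau$ of $\kappa$ labels thus defines a product set $A_\tau\times B_\tau$ on which the function is constant. These sets partition the inputs. Let $[a]$ be the conjunction of literals that specifies $a$. The required rule is

$$\bigvee_\tau\Big(\bigvee_{a\in A_\tau}[a]\Big)\wedge\Big(\bigvee_{b\in B_\tau}[b]\Big),$$

where $\tau$ ranges over the nonempty product sets with value 1. Each $[a]$ and each $[b]$ occurs at most $(m+2)^\kappa$ times. The rule is constructed by listing the tuples compatible with each $a$ and each $b$, and sorting. □

For example, consider $3x_1+2x_2\ge4-2x_3-x_4$. The left side takes the values $0,2,3,5$ and the right side $1,2,3,4$. In terms of these values, the accepted product sets are

$$\{5\}\times\{1,2,3\},\quad\{2,3\}\times\{1\},\quad\{3\}\times\{2\},\quad\{5\}\times\{4\},\quad\{2\}\times\{2\},\quad\{3\}\times\{3\}.$$

They contain 9 of the 16 inputs.

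When the thresholds are small, it pays to halve several times before applying Lemma 7. Call a product $I=I_1\times\dots\times I_k$ of integer intervals *admissible* if each $I_j$ either contains $[\Gamma_j,\infty)$ or is disjoint from it. Let $\mathcal V=\prod_j\{0,\dots,\Gamma_j\}$. For $v\in\mathcal V$, let $I(v)$ be the product whose $j$th interval is $\{v_j\}$ if $v_j<\Gamma_j$, and $[\Gamma_j,\infty)$ otherwise.

**Algorithm 1** *ExtractDR* - Extracts a Decomposable Rule

**Input:** A set $S$ of variables, an admissible $I$, and an integer $d\ge0$.
**Output:** A rule for the condition $\sigma(x_S)\in I$.

> $ExtractDR(S,I,d)$:
> **if** $d=0$ **then** return the rule given by Lemma 7, with $\kappa\le2k$;
> divide $S$ as evenly as possible into $S'$ and $S''$;
> return $\bigvee_{v\in\mathcal V}\big(ExtractDR(S',I(v),d-1)\wedge ExtractDR(S'',I-v,d-1)\big)$;

**Theorem 8.** *Every network with threshold bounds $\Gamma_1,\dots,\Gamma_k$ has a deterministic decomposable rule of size $R\,n^{O(k)}$, and a deterministic decomposable circuit of size $\min\{\Gamma,2^{n/2}\}\,n^{O(k)}$. Each can be constructed in time equal to its size bound times a polynomial in the length of the input.*

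*Proof.* Both $I(v)$ and $I-v$ are admissible, so the recursive calls are legal. Exactly one $v$ satisfies $\sigma(x_{S'})\in I(v)$, which makes the disjunction deterministic.

For this $v$, compare $\sigma_j(x_S)$ with $v_j+\sigma_j(x_{S''})$. They are equal if $v_j<\Gamma_j$, and otherwise both are at least $\Gamma_j$. By admissibility, one lies in $I_j$ exactly when the other does. Thus the algorithm is correct.

Each level multiplies the number of calls by $2|\mathcal V|\le2^{k+1}\Gamma$. At depth $d$, each set has at most $\lceil n/2^d\rceil$ variables. The condition $z=1$ is a disjoint union of at most $2^k$ conditions $\sigma(x)\in I$ with $I$ admissible, one for each accepted firing pattern. The total size is therefore at most

$$2^k(2^{k+1}\Gamma)^d\,n^{O(k)}\,2^{n/2^{d+1}}.$$

Taking $d=d^*\le\log n$ gives $R\,n^{O(k)}$. Taking $d=0$ gives $2^{n/2}n^{O(k)}$.

Finally, read the variables one at a time and remember the partial sums, capping the $j$th at $\Gamma_j$. This is essentially the recursion of Liu et al. (2020). It gives a decision diagram, and hence a deterministic decomposable circuit, of size $O(n2^k\Gamma)$. The time bounds follow directly from the constructions. □

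## 4 Construction of a Hard Network

By Lemma 5, a valid box contains few tight inputs if few assignments to each part share the same partial sums. We need this for exponentially many possible parts at once. For that purpose we first count the subspaces that contain unusually many 0-1 points.

### 4.1 Subspaces with Many 0-1 Points

An $r$-dimensional subspace of $\mathbb R^s$ contains at most $2^r$ points of $\{0,1\}^s$, because some $r$ coordinates determine the others. This observation, and the column-by-column counting below, go back to Odlyzko (1988). The next lemma is a known inequality of Halász type (Halász, 1977; Ferber et al., 2022), whose short proof we include.

**Lemma 9.** *Suppose that a real $q\times r$ matrix $F$ has four disjoint sets of $q$ columns, each forming a nonsingular matrix. If $a$ is uniform in $\{0,1\}^r$, then $\Pr(Fa\in\{0,1\}^q)\le(3/4)^q$.*

*Proof.* Fix the coordinates of $a$ outside the four sets. Let $X_1,\dots,X_4$ be the contributions of the four sets to $Fa$, and let primes denote independent copies. Write $\mathrm{cp}(X)=\sum_v\Pr(X=v)^2$.

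The difference of two independent uniform bits has $\mathrm{cp}=3/8$. By nonsingularity, $\mathrm{cp}(X_b-X_b')=(3/8)^q$ for each $b$. The Cauchy–Schwarz inequality gives

$$\mathrm{cp}(X_1+X_2)=\Pr(X_1-X_1'=X_2'-X_2)\le(3/8)^q,$$

and likewise for $X_3+X_4$. Applying it again gives $\Pr(X_1+X_2+X_3+X_4=v)\le(3/8)^q$ for every $v$. Now sum over the $2^q$ target values. □

**Lemma 10.** *Let $q\ge1$ and $1\le r\le s/10$ be integers. At most $2^{rs+s-qs/4}$ subspaces of $\mathbb R^s$ have dimension $r$, are spanned by 0-1 points, and contain more than $r^32^{5q}$ such points.*

*Proof.* Let $V$ be such a subspace. Choose an $r\times s$ matrix $A$ with 0-1 entries whose rows are a basis of $V$. The set of row vectors

$$\Phi=\{\varphi\in\mathbb R^r:\varphi A\in\{0,1\}^s\}$$

has more than $r^32^{5q}$ members. We first show that some $q$ members of $\Phi$ are the rows of a matrix to which Lemma 9 applies.

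Suppose that we have chosen $\varphi_1,\dots,\varphi_j\in\Phi$, where $0\le j<q$, and disjoint sets $J_1,\dots,J_4$ of $j$ coordinates each. Suppose also that the restrictions of these vectors to each $J_b$ form a nonsingular matrix. Let $U=J_1\cup\dots\cup J_4$. For $\varphi\in\Phi$, let $\varphi^{(b)}$ be the unique vector in $\varphi+\mathrm{span}(\varphi_1,\dots,\varphi_j)$ that vanishes on $J_b$.

Assume that for every $\varphi\in\Phi$, some $\varphi^{(b)}$ has at most three nonzero coordinates outside $U$. Then $\Phi$ is covered by at most $r^3$ subspaces, each spanned by $\varphi_1,\dots,\varphi_j$, the unit vectors of $U$, and at most three further unit vectors. Each has dimension at most $5j+3\le5q$. Its image under the injective map $\varphi\mapsto\varphi A$ therefore contains at most $2^{5q}$ 0-1 points. This gives $|\Phi|\le r^32^{5q}$, a contradiction.

Hence, for some $\varphi\in\Phi$, all four vectors $\varphi^{(b)}$ have at least four nonzero coordinates outside $U$. Choose distinct $i_1,\dots,i_4\notin U$ with $\varphi^{(b)}_{i_b}\ne0$. Put $\varphi_{j+1}=\varphi$, and add $i_b$ to $J_b$. Replacing the last row by $\varphi^{(b)}$ makes the $b$th enlarged matrix block triangular, so it is nonsingular. After $q$ steps we have the desired matrix $F$, with rows $\varphi_1,\dots,\varphi_q$.

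Now $V$ is determined by the following data.

1. A set $C$ of $r$ column positions for which $A_C$ is nonsingular: at most $2^s$ choices.
2. The matrix $A_C$: at most $2^{r^2}$ choices.
3. The 0-1 matrix $FA_C$, which then determines $F$: at most $2^{qr}$ choices.
4. The other $s-r$ columns of $A$. Each such column $a$ satisfies $Fa\in\{0,1\}^q$, so by Lemma 9 it has at most $(3/4)^q2^r$ choices.

The product is $2^{rs+s+qr}(3/4)^{q(s-r)}$. Since $3/4\le2^{-0.4}$ and $r\le s/10$, this is at most $2^{rs+s+0.1qs-0.36qs}\le2^{rs+s-qs/4}$. □

### 4.2 Subset Sums of Random Weights

**Lemma 11.** *There is an absolute constant $c$ with the following property. Let $L_1,\dots,L_k$ be nonnegative integers with sum $L\le n$. Take all literals positive, and choose the weights independently, with $w_{j,i}$ uniform in $\{0,\dots,2^{L_j}-1\}$. With probability at least $1-1/n$, every set $S$ of variables and every $v\in\mathbb Z^k$ satisfy*

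$$\big|\{a\in\{0,1\}^S:\sigma(a)=v\}\big|\le n^c\,2^{|S|-\min\{|S|,L\}}.\tag{2}$$

*Proof.* Put

$$h=\lceil\log n\rceil,\qquad s=L-40h,\qquad q=20h,\qquad K=n^32^{5q}.$$

Choose $c$ so that $K2^{40h}\le n^c$ for all $n\ge2$. If $s\le0$, the trivial bound $2^{|S|}$ implies (2). So assume $s\ge1$.

It suffices to bound the left side of (2) by $K$ whenever $|S|=s$. A smaller set can be padded with variables set to zero. For a larger set, fixing all but $s$ variables gives the bound $K2^{|S|-s}=K2^{40h}2^{|S|-L}$.

Fix $S$ with $|S|=s$ and fix $a\in\{0,1\}^S$. Let $w'$ be the $k\times s$ matrix with entries $(1-2a_i)w_{j,i}$. The map $a'\mapsto a'\oplus a$ is a bijection from the assignments with $\sigma(a')=\sigma(a)$ to

$$X=\{y\in\{0,1\}^S:w'y=0\}.$$

For a fixed $r$-dimensional subspace $V$,

$$\Pr(w'y=0\text{ for all }y\in V)\le2^{-Lr}.\tag{3}$$

This holds because, in each row of $w'$, orthogonality to $V$ determines $r$ fixed entries from the others.

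If $|X|>K$, then one of the following two events occurs.

*The span of $X$ has dimension greater than $s/10$.* Then $X$ contains $r=\lfloor s/10\rfloor+1$ linearly independent points. There are at most $2^{sr}$ such tuples of 0-1 points. By (3), the probability of this event is at most $2^{(s-L)r}\le2^{-4hs}$.

*The span has dimension between $1$ and $s/10$ and contains more than $K$ 0-1 points.* By Lemma 10 and (3), the probability of this event is at most

$$\sum_{r\ge1}2^{rs+s-5hs-Lr}\le2^{-4hs}\sum_{r\ge1}2^{-40hr}\le2^{-4hs}.$$

There are at most $(2n)^s\le2^{2hs}$ pairs $(S,a)$. The total probability of failure is thus at most $2^{1-2hs}\le2/n^2\le1/n$. □

### 4.3 The Network

Define the *cost* of a partition $P_1,\dots,P_t$ of the variables as $\sum_i\min\{|P_i|,\lambda\}$.

**Proposition 12.** *For all $n$ and $\Gamma_1,\dots,\Gamma_k$, there is a conjunctive network with these threshold bounds for which $T\ne\emptyset$ and the following holds. If $B$ is a valid box whose partition has $t$ parts and cost $\gamma$, then*

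$$\frac{|B\cap T|}{|T|}\le n^{O(kt)}\,2^{\lambda-\gamma}.$$

*Proof.* Let $M_j\ge0$ be the largest integer with $n(2^{M_j}-1)\le\Gamma_j$. Then $M_j>\log\Gamma_j-\log(2n)$. Choose integers $0\le L_j\le M_j$ with sum $L=\min\{\sum_jM_j,\lfloor\lambda\rfloor\}$. Thus

$$\lambda-k\log(2n)\le L\le\lambda.$$

Fix weights satisfying (2). The vector $\sigma(x)$ takes at most $n^k2^L$ values, and we use a most frequent value as the vector of thresholds. Then $\theta_j\le\Gamma_j$ and $|T|\ge2^{n-\lambda}n^{-k}$.

By Lemma 5 and (2),

$$|B\cap T|\le\prod_{i=1}^tn^c\,2^{|P_i|-\min\{|P_i|,L\}}\le\big(n^c(2n)^k\big)^t\,2^{n-\gamma}.$$

Dividing by $|T|$ completes the proof. □

We call this network the *hard network* for $n$ and $\Gamma_1,\dots,\Gamma_k$.

## 5 Lower Bounds

A circuit *fits* a conjunctive network if it accepts every tight input and rejects every input with $z=0$. In particular, a circuit computing $z$ fits the network.

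### 5.1 Decomposable Circuits

The usual covering argument divides the variables into two parts, one of which may contain two thirds of them. To obtain the exponent $1/2$ we keep the two children of a gate apart, as in the decomposition of Valiant et al. (1983).

**Lemma 13.** *Let $Y$ be a set of at least two variables. The inputs accepted by a decomposable circuit of size $M$ form a union of at most $Mn^{O(1)}$ boxes. Each box has three parts, and each part contains at most half of $Y$.*

*Proof.* Replace each majority leaf by a decision diagram of size $O(n^2)$ that counts its true literals. By conjoining tautologies $x_i\vee\bar x_i$, arrange that the two children of each $\vee$ gate have the same variables and that the root has all variables. The circuit remains decomposable and has size $Mn^{O(1)}$.

Given an accepted input, walk down from the root through true nodes. At an $\wedge$ gate, choose a child containing at least as many variables of $Y$ as the other. Let $g$ be the last node on the walk that contains more than half of $Y$. It is neither a leaf nor an $\vee$ gate. So $g=g_1\wedge g_2$, and each of $\mathrm{var}(g_1)$, $\mathrm{var}(g_2)$ and the complement of $\mathrm{var}(g)$ contains at most half of $Y$.

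Let $B_1$ and $B_2$ be the sets of satisfying assignments of $g_1$ and $g_2$. Along any path from the root to $g$, the off-path children of the $\wedge$ gates above $g$ have no variable in $\mathrm{var}(g)$. Let $B_0$ consist of the assignments outside $\mathrm{var}(g)$ that make all these children true along at least one such path.

The box $B_0\times B_1\times B_2$ depends only on $g$ and contains the given input. Each of its points makes a whole path from $g$ to the root true, and so is accepted. □

**Theorem 14.** *Every decomposable circuit that fits the hard network has size at least $\min\{\Gamma,2^{n/2}\}/n^{O(k)}$.*

*Proof.* Apply Lemma 13 with $Y$ the set of all variables. The resulting boxes are valid and cover $T$. Since $|P|\le n/2$ and $\lambda\le n/2$, each part $P$ satisfies $\min\{|P|,\lambda\}\ge2\lambda|P|/n$. Each partition therefore has cost at least $2\lambda$. By Proposition 12, each box contains at most a fraction $n^{O(k)}2^{-\lambda}$ of $T$. Hence at least $2^\lambda/n^{O(k)}$ boxes are needed. □

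### 5.2 Decomposable Rules

In a rule, each leaf has only one path to the root. This gives boxes with more parts, as in the product decompositions of Hrubeš and Yehudayoff (2011).

**Theorem 15.** *Every decomposable rule that fits the hard network has size at least $R/n^{O(k(d^*+1))}$.*

*Proof.* At each $\wedge$ gate, call one child *heavy* and the other *light*, so that the heavy child has at least as many variables. Consider a leaf $\rho$ whose path from the root enters no light child. Let $E_\rho$ consist of the inputs that satisfy $\rho$ and all light children attached to this path. The sets $E_\rho$ contain only accepted inputs, and together they contain all of them. It therefore suffices to prove

$$|E_\rho\cap T|/|T|\le n^{O(k(d^*+1))}/R.\tag{4}$$

The variable sets of these light children are pairwise disjoint. Take them as parts, and make every remaining variable a singleton part.

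Let $Q_1,\dots,Q_e$ be the parts of size greater than $\lambda$. Since $\lambda\ge1$, they all come from light children, and we list them from the leaf upward. Let $N$ be the total size of the other parts. The heavy sibling corresponding to $Q_i$ has no variable in $Q_i,\dots,Q_e$. Hence

$$|Q_i|\le N+|Q_1|+\dots+|Q_{i-1}|.$$

It follows that $n\le2^eN$, and the cost of the partition is

$$e\lambda+N\ge e\lambda+n/2^e\ge\lambda+\log R.\tag{5}$$

For $e\ge1$, the last inequality follows from (1) with $d=e-1$. For $e=0$, it holds because $\lambda$ and $\log R$ are both at most $n/2$.

Next we reduce the number of parts. As long as two parts have total size at most $\lambda$, merge them. This leaves the cost unchanged, and afterwards all parts but at most one have size greater than $\lambda/2$. If more than $2d^*+7$ parts remain, keep $2d^*+6$ parts of size greater than $\lambda/2$ and merge all the others. The cost is then at least $(d^*+3)\lambda$, which is at least $\lambda+\log R$ by (1). In either case we obtain $t\le2d^*+7$ parts with cost at least $\lambda+\log R$.

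Finally, classify the inputs of $E_\rho$ by the number of true literals of $\rho$ in each part. There are at most $(n+1)^t$ classes. These numbers determine the value of $\rho$, and each light child depends on only one part. Every nonempty class is therefore a valid box. By Proposition 12, it contains at most a fraction $n^{O(kt)}/R$ of $T$. This proves (4). □

For example, take $k=1$ and ignore polynomial factors. With threshold bound $2^{n/4}$, the worst-case circuit size is $2^{n/4}$, whereas rules already need the full $2^{n/2}$. With threshold bound $2^{n/8}$, the two sizes are $2^{n/8}$ and $2^{3n/8}$.

### 5.3 Probabilistic Rules

Let the inputs be independent, with $p_i=\Pr(x_i=1)$.

**Definition 16.** *A subtraction-free program is a sequence of lines. Each line is a nonnegative real constant, some $p_i$, some $1-p_i$, or the sum or product of two earlier lines. The program is correct for a network if its last line equals $\Pr(z=1)$ for all $p\in[0,1]^n$.*

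The program may depend on the network in any way. It also yields every probability $\Pr(z=1\mid x_{i_1}=b_1,\dots,x_{i_r}=b_r)$, by setting the corresponding $p_i$ to 0 or 1. For a conjunctive network, the required probability is a single entry of the table of Liu et al. (2020), and their recursion for that entry is a program of this kind.

**Theorem 17.** *Every network with threshold bounds $\Gamma_1,\dots,\Gamma_k$ has a correct subtraction-free program with $\min\{\Gamma,2^{n/2}\}\,n^{O(k)}$ lines. Every correct subtraction-free program for the hard network has at least $\min\{\Gamma,2^{n/2}\}/n^{O(k)}$ lines.*

*Proof.* For the upper bound, take the deterministic decomposable circuit of Theorem 8 and replace $x_i,\bar x_i,\vee,\wedge$ by $p_i,1-p_i,+,\times$.

For the lower bound we must allow for identities such as $p_i=p_i^2+p_i(1-p_i)$, so the program need not itself be decomposable. We pass to lowest-order terms, following the lower envelope idea of Jerrum and Snir (1982).

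Correctness is an identity of polynomials in $p$. Let $c_i=\sum_jw_{j,i}$. Substitute $p_i=u_i\tau^{c_i}$ if $c_i>0$, and $p_i=0$ otherwise, where $u_i$ and $\tau$ are indeterminates. For a line $g$, let $\hat g\in\mathbb R[u]$ be the coefficient of the lowest power of $\tau$ occurring in it, with $\hat g=0$ if the line is zero.

The line $p_i$ gives $u_i$ or $0$, and the line $1-p_i$ gives $1$. By induction, every $\hat g$ has nonnegative coefficients, so lowest-order terms never cancel. A product $g_1g_2$ gives $\hat g_1\hat g_2$. A sum $g_1+g_2$ gives $\hat g_1$, $\hat g_2$ or $\hat g_1+\hat g_2$. The polynomials $\hat g$ are thus computed from the $u_i$ and nonnegative constants by a program of no greater length.

The last line is

$$\sum_{x:\,z(x)=1}\ \prod_ip_i^{x_i}(1-p_i)^{1-x_i}.$$

The term of $x$ vanishes if $x_i=1$ for some $i$ with $c_i=0$. Otherwise its order in $\tau$ is $\sum_j\sigma_j(x)\ge\sum_j\theta_j$, with equality exactly when $x$ is tight. Let $T_0$ be the set obtained from $T$ by setting to zero the variables with $c_i=0$. It is a nonempty subset of $T$, and the new program computes

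$$\sum_{x\in T_0}\ \prod_{i:\,x_i=1}u_i.$$

Remove the zero lines and then the unused lines. The two factors of a remaining product have no common variable, since otherwise the output would have degree at least 2 in that variable. Replace $u_i,+,\times$ by $x_i,\vee,\wedge$, and replace positive constants by 1.

The result is a decomposable circuit that accepts exactly the inputs lying coordinatewise above a member of $T_0$. It accepts $T$, and it rejects every input with $z=0$ because the network is monotone. Theorem 14 now applies. □

### 5.4 An Explicit Neuron

The hard network has random weights. An explicit example with a smaller exponent can be built from expander graphs, which Bova et al. (2014) used for a similar purpose with CNF formulas.

There are constants $D$ and $\eta>0$, and an infinite family of simple $D$-regular graphs constructible in polynomial time, with the following property: every set $U$ of at most half the vertices has at least $\eta|U|$ edges leaving it (see Hoory et al., 2006). Take such a graph with $m$ vertices and edges $\{u_e,v_e\}$, $e=1,\dots,Dm/2$. Use a variable $x_v$ for each vertex and variables $y_e,y'_e$ for each edge, so that $n=(D+1)m$.

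**Theorem 18.** *Every decomposable circuit for the neuron*

$$\sum_e6^e\,(x_{u_e}+x_{v_e}+y_e+2y'_e)\ \ge\ 3\sum_e6^e$$

*has size $2^{\Omega(n)}$.*

*Proof.* Each bracket lies between 0 and 5. By uniqueness of base-6 expansions, an input is tight exactly when every bracket equals 3. Each assignment to the vertex variables has exactly one tight extension, so $|T|=2^m$.

Apply Lemma 13 with $Y$ the set of vertex variables. In each box, some part $P$ contains between $m/3$ and $m/2$ of them. At least $\eta m/3$ edges then have exactly one endpoint in $P$.

By Lemma 5, the contributions of $P$ and of its complement are constant on the tight inputs of the box. By uniqueness of base-6 expansions, so are their contributions to each bracket. Consider an edge $e$ with exactly one endpoint in $P$. The side that does not contain $y_e$ contributes $x_v$ or $x_v+2y'_e$, where $v$ is its endpoint of $e$. The parity of this contribution determines $x_v$.

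Thus at least $\eta m/(3D)$ vertex variables are constant on the tight inputs of the box. Covering $T$ requires at least $2^{\eta m/(3D)}$ boxes. □

## 6 Conclusions

We have determined how far the two extraction algorithms of Liu et al. (2020) can be improved while keeping rules decomposable and programs free of subtraction. For one neuron, branching is limited to $2^n$ and general decomposable rules to $2^{n/2}$, up to polynomial factors. For a fixed number of first-layer neurons, the product of the thresholds is the right measure for circuits and for subtraction-free programs until it reaches $2^{n/2}$. The results are asymptotic, and we have not tried to optimize the polynomial factors.

Three questions remain. The first is to find explicit weights that attain the exponent $1/2$. The second is to narrow the factor $n^{O(k)}$ when the first layer is wide. The third is whether subtraction or division can shorten the programs of Theorem 17 by more than a polynomial factor.

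## References

A. Abboud, K. Bringmann, D. Hermelin, and D. Shabtay. SETH-based lower bounds for Subset Sum and bicriteria path. In *Proceedings of SODA*, 2019.

A. Beimel and E. Weinreb. Monotone circuits for monotone weighted threshold functions. *Information Processing Letters*, 97(1):12–18, 2006.

J. L. Bentley. Multidimensional divide-and-conquer. *Communications of the ACM*, 23(4):214–229, 1980.

S. Bova, F. Capelli, S. Mengel, and F. Slivovsky. A strongly exponential separation of DNNFs from CNF formulas. *arXiv:1411.1995*, 2014.

S. Bova, F. Capelli, S. Mengel, and F. Slivovsky. Knowledge compilation meets communication complexity. In *Proceedings of IJCAI*, 2016.

H. Chan and A. Darwiche. Reasoning about Bayesian network classifiers. In *Proceedings of UAI*, 2003.

A. Darwiche. Decomposable negation normal form. *Journal of the ACM*, 48(4):608–647, 2001.

A. de Colnet. A lower bound on DNNF encodings of pseudo-Boolean constraints. In *Proceedings of SAT*, 2020. arXiv:2101.01953.

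A. Ferber, V. Jain, and Y. Zhao. On the number of Hadamard matrices via anti-concentration. *Combinatorics, Probability and Computing*, 31, 2022.

G. Halász. Estimates for the concentration function of combinatorial number theory and probability. *Periodica Mathematica Hungarica*, 8:197–211, 1977.

S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bulletin of the American Mathematical Society*, 43(4):439–561, 2006.

E. Horowitz and S. Sahni. Computing partitions with applications to the knapsack problem. *Journal of the ACM*, 21(2):277–292, 1974.

K. Hosaka, Y. Takenaga, T. Kaneda, and S. Yajima. Size of ordered binary decision diagrams representing threshold functions. *Theoretical Computer Science*, 180:47–60, 1997.

P. Hrubeš and A. Yehudayoff. Homogeneous formulas and symmetric polynomials. *Computational Complexity*, 20(3):559–578, 2011.

R. Impagliazzo, S. Lovett, R. Paturi, and S. Schneider. 0-1 integer linear programming with a linear number of constraints. *arXiv:1401.5512*, 2014.

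M. Jerrum and M. Snir. Some exact complexity results for straight-line computations over semirings. *Journal of the ACM*, 29(3):874–897, 1982.

P. Liu, A. A. Melkman, and T. Akutsu. Extracting Boolean and probabilistic rules from trained neural networks. *Neural Networks*, 126, 2020.

MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, and J. Lynch. ETH is dead, long live SH. *arXiv:2611.02650*, 2026.

A. M. Odlyzko. On subspaces spanned by random selections of ±1 vectors. *Journal of Combinatorial Theory, Series A*, 47(1):124–133, 1988.

Y. Takenaga, M. Nouzoe, and S. Yajima. Size and variable ordering of OBDDs representing threshold functions. In *Proceedings of COCOON*, 1997.

L. G. Valiant, S. Skyum, S. Berkowitz, and C. Rackoff. Fast parallel computation of polynomials using few processors. *SIAM Journal on Computing*, 12(4):641–644, 1983.
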